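# Combinatorial Algorithms for 0–1 and Box-Integer Polytopes Given by Small-Coefficient Separation Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many integral linear programs have an easy separation algorithm, and are solved in polynomial time by the Ellipsoid Method. McCormick and Fujishige asked how widely that method can be replaced by a combinatorial one, naming Schrijver's cross-free framework and the subtour elimination polytope as targets. We show that integrality itself supplies a replacement.

Consider a full-dimensional 0–1 polytope in $\mathbb R^n$, given by $n+1$ affinely independent vertices and a separation oracle returning integral inequalities with polynomially bounded coefficients. We optimize over it exactly in polynomial time by doubling an integer vector and adding or subtracting constraint rows. No linear system is solved. This gives combinatorial algorithms for weighted stable sets in t-perfect graphs and for maximum cuts with non-negative weights in weakly bipartite graphs.

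Given an oracle for a most violated inequality, the method extends to separable concave integer objectives over full-dimensional box-integer polytopes with small coefficients, and over all bounded integral instances of Schrijver's framework. For 0–1 instances of that framework it can be made strongly polynomial and fully combinatorial. In contrast, every rational linear program over the unit cube reduces in nearly linear time to the subtour elimination LP.

## 1 Introduction

We first explain the question and what we count as an answer. We then review earlier algorithms, describe our results, and give the plan of the paper.

### 1.1 Motivation

A typical theorem of polyhedral combinatorics says that an exponentially large system $Ax\le b$ with small coefficients defines an integral polytope. Separation for such a system is often a shortest path, minimum cut, or submodular minimization problem. The Ellipsoid Method [14] then solves the optimization problem, but it makes no use of integrality. Replacing it by a direct algorithm has usually required a new idea for each polytope.

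McCormick and Fujishige [24] present their algorithms for bisubmodular function minimization (BSFM) as one step in this program. They close by proposing two further targets: Schrijver's general framework for total dual integrality [28], and the subtour elimination polytope. We study the problem underlying both.

**Optimization from Separation:** $\max\{c\cdot x \mid x\in P\}$,
where $P\subseteq\mathbb R^n$ is a polytope given by a separation oracle.

In [24], "combinatorial" means non-Ellipsoid. We use the stricter sense of Eisenbrand, Funke, Garg, and Könemann [8], which also excludes LP solvers and linear algebra. Our algorithms never solve a linear system, invert or factor a matrix, or change coordinates. They add, subtract, and compare numbers of polynomial length. Multiplication by a small integer is done by repeated addition, and halving by doubling a common denominator. An algorithm is *fully combinatorial* if it also accepts real weights, applies only these three operations to them, and takes a number of steps that does not depend on them.

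### 1.2 History of Algorithms for Integral Polytopes

The general exact algorithms in the oracle model adapt the geometry of the space as they run. This includes the Ellipsoid Method and the rescaling approach of Dadush, Végh, and Zambelli [5]. Chubanov's algorithm for explicit systems with a binary solution [2] uses orthogonal projections. Simple oracle methods such as that of Dadush, Hojny, Huiberts, and Weltge [4] take time polynomial in the inverse accuracy, so they are only pseudo-polynomial for exact weighted problems. Eisenbrand et al. [8] use an approximation scheme to find a maximum *cardinality* stable set in a t-perfect graph.

Our steps are those of the relaxation method of Agmon [1] and Motzkin and Schoenberg [26], and of Hildreth's dual method [16]. We place them in a scaling framework like those of [13, 20]. The convergence of relaxation is governed by Hoffman's error bound [18], whose constant can be exponential. Maurras, Truemper, and Akgül [23] obtained polynomial bounds for totally unimodular (TU) matrices, and Cole, Hertrich, Tao, and Végh [3] for explicit matrices of small circuit imbalance. Those are conditions on the whole matrix, and integrality of the polytope does not imply them. Garber and Hazan [10] prove linear convergence over polytopes in the opposite oracle model, where linear optimization is given.

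Schrijver's framework unifies models such as submodular flows [7] and lattice polyhedra [19]. Combinatorial algorithms are known for submodular flows, and for some classes of lattice polyhedra under suitable oracles; see Frank [9], Matuschke and Peis [22], and McCormick and Peis [25]. We know of none for the whole framework. Separable convex objectives over TU systems are treated in [17, 21].

Our main observation is that integrality gives a polynomial error bound for *every face at once*, whatever the subdeterminants are. It leads to the following results, where coefficients are integral and polynomially bounded.

1. A short scaling algorithm optimizes over every full-dimensional 0–1 polytope, given any separation oracle and $n+1$ affinely independent vertices (Corollary 3.3).
2. Given an oracle for a most violated inequality, a second algorithm maximizes integer-valued separable concave functions over every full-dimensional box-integer polytope. Its time is polynomial in the logarithm of the capacities (Theorem 3.7 with Lemma 2.2).
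3. With the same kind of oracle, this holds in any dimension for Schrijver's framework with integral data and finite bounds. For linear objectives and 0–1 variables there is a fully combinatorial version (Corollary 3.10).
4. Every rational polytope of the form $\{x\in[0,1]^n\mid Ax=b\}$ is affinely isomorphic to the subtour elimination polytope of a graph of nearly linear size (Theorem 4.1).

The polynomials have high degree, and we do not claim to be faster than cutting plane methods.

### 1.3 Organization of the Paper

Section 2 defines the oracle and proves the error bounds. Section 3.1 treats 0–1 polytopes, Sections 3.2 and 3.3 treat box-integer polytopes, and Section 3.4 gives the fully combinatorial version. Section 4 covers the subtour elimination LP, and Section 5 lists open questions.

## 2 Background on Integral Polytopes

### 2.1 Preliminaries

Throughout Sections 2 and 3, $P\subseteq\mathbb R^n$ is a non-empty polytope. A *box* is a set $B=\{x\mid l\le x\le u\}$ whose bounds are integers or infinite. We call $P$ *box-integer* if $P\cap B$ has only integral vertices for every box $B$. Every 0–1 polytope is box-integer. So is every face of $P\cap B$ when $P$ is box-integer.

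We write $(a,b)$ for the inequality $a\cdot x\le b$. Its *slack* at $x$ is $b-a\cdot x$, and its *violation* is the negative of the slack. We write $\mathrm{dist}_p$ for distance in the $\ell_p$ norm.

Proofs by uncrossing establish the following property of a system.

> **(U)** For every rational objective with a finite maximum, the dual LP has an optimal solution whose support consists of rows forming a TU matrix.

Schrijver [28] proves total dual integrality for his framework in this way: the dual support can be taken cross-free, and its rows then form a TU matrix. This is the only feature of the framework that we use. The next lemma is standard (compare [29, Chapter 5]).

**Lemma 2.1** *Suppose that a system with integral data satisfies (U). Then it still satisfies (U) after the inequalities of a bounded box are added, and the resulting polytope is integral.*

**Proof:** Take an optimal dual solution of the enlarged system for an objective $w$. Its part on the original rows is an optimal dual solution of the original system for some objective $w'$. Replace that part by one with TU support. Unit rows preserve total unimodularity, so (U) holds.

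The optimum for $w$ therefore equals the optimum over a TU subsystem, and is an integer when $w$ is integral. A rational polytope with an integer optimum for every integral objective is integral [7]. ■

### 2.2 The Separation Oracle

Let $\Delta$ and $\kappa$ be positive integers. A *row* is an inequality $(a,b)$ that is valid for $P$, has $a$ and $b$ integral, and has $\|a\|_\infty\le\Delta$. A *$(\Delta,\kappa)$-oracle* $\mathrm{Sep}(x,\varepsilon)$ takes a rational point $x$ and a rational tolerance $\varepsilon>0$. It does one of two things:

- it returns a row whose violation at $x$ is at least $\varepsilon$; or
- it correctly asserts that $\mathrm{dist}_1(x,P)\le\kappa\varepsilon$.

The usual separation routines give such an oracle with small $\kappa$.

**Lemma 2.2** *In each case below, one call to the given routine implements a $(\Delta,\kappa)$-oracle.*

*(i) $P$ is full-dimensional and box-integer, and the routine finds a most violated member of a finite system of rows describing $P$. Here $\kappa=n^2$.*

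*(ii) The routine finds a most violated member of a finite system of rows that describes $P$ and satisfies (U). Here $\kappa=n^2$.*

*(iii) $P$ is a 0–1 polytope with $n+1$ known affinely independent vertices, and the routine returns an arbitrary violated row for each point outside $P$. Here $\kappa=n(n+1)$.*

**Proof:** For (i) and (ii), discard rows with $a=0$ and suppose that all violations at $x$ are below $\varepsilon$. By LP duality there is a rational $w$ with $\|w\|_\infty\le1$ such that
$$\mathrm{dist}_1(x,P)=w\cdot x-\max_{z\in P}w\cdot z.$$
If $\lambda$ is an optimal dual solution for $w$, the right-hand side equals $\sum_i\lambda_i(a_i\cdot x-b_i)$. So it suffices to find such a $\lambda$ with $\sum_i\lambda_i\le n^2$.

In case (i), let $z$ be a vertex maximizing $w$. The polytope $P\cap[z-\mathbf 1,z+\mathbf 1]$ is integral and full-dimensional. Hence there are linearly independent $d_1,\dots,d_n\in\{0,\pm1\}^n$ with $z+d_k\in P$. Put $d=\sum_kd_k$. For a row tight at $z$, the integers $a_i\cdot d_k$ are non-positive and not all zero, so $a_i\cdot d\le-1$. Therefore $\sum_i\lambda_i\le-w\cdot d\le n^2$.

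In case (ii), choose $\lambda$ with TU support, and reduce the support to linearly independent rows by Carathéodory's Theorem. The inverse of a non-singular TU matrix has entries $0,\pm1$. So each of the at most $n$ non-zero multipliers is at most $n$.

In case (iii), let $x^\circ$ be the average of the known vertices. Every row with $a\ne0$ has slack at least $1/(n+1)$ at $x^\circ$. Put $t=(n+1)\varepsilon$ and query $x'=(x+tx^\circ)/(1+t)$. A row violated at $x'$ satisfies $a\cdot x-b>t(b-a\cdot x^\circ)\ge\varepsilon$. If instead $x'\in P$, then $\|x-x'\|_1=t\|x'-x^\circ\|_1\le tn$. ■

Query points are passed as an integer vector and a denominator, so no division is performed. From now on we fix a $(\Delta,\kappa)$-oracle and put
$$\alpha=n\Delta^2,\qquad \Gamma=5n\Delta\kappa .$$
Every row has $\|a\|_2^2\le\alpha$.

### 2.3 Nearly Tight Rows Are Simultaneously Tight

Assume that $P$ is box-integer. For a finite set $S$ of rows and a box $B$, define the *target*
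$$T(S,B)=\{x\in P\cap B\mid a\cdot x=b\text{ for all }(a,b)\in S\}.$$
We write $T(S)$ when $B=\mathbb R^n$. Call $x$ *$\varepsilon$-good* for $(S,B)$ if

- $\mathrm{dist}_1(x,P)\le\kappa\varepsilon$;
- each row of $S$ has slack at most $\varepsilon$ at $x$; and
- each inequality of $B$ has violation at most $\varepsilon$ at $x$.

The following lemma drives all our algorithms. Its constant depends neither on $|S|$ nor on the subdeterminants of $S$.

**Lemma 2.3** *Let $x$ be $\varepsilon$-good for $(S,B)$, and let $T=T(S,B)$. If $\Gamma\varepsilon<1$, then $T\ne\emptyset$. Whenever $T\ne\emptyset$, we have $\mathrm{dist}_\infty(x,T)\le\Gamma\varepsilon$.*

**Proof:** Suppose first that $\Gamma\varepsilon<1$. Choose $p\in P$ with $\|x-p\|_1\le\kappa\varepsilon$. At $p$, the slacks of $S$ and the violations of $B$ are at most $\eta=2\Delta\kappa\varepsilon$. By box-integrality, $p$ is a convex combination $\sum_k\lambda_kz^k$ of at most $n+1$ integer points of $P$ lying between $\lfloor p\rfloor$ and $\lceil p\rceil$.

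We claim that $z^k\notin T$ implies $\lambda_k\le\eta$. If a row of $S$ is not tight at $z^k$, its slack is at least one there and non-negative at the other points, which proves the claim. If $z^k_j\ge u_j+1$, then all the points have $j$-th coordinate at least $u_j$, so $\lambda_k\le p_j-u_j\le\eta$. Lower bounds are symmetric.

The points outside $T$ thus have total weight $\mu\le(n+1)\eta\le4n\Delta\kappa\varepsilon<1$. Deleting them and normalizing gives a point $q\in T$. All the points lie in one unit cube, so $\|p-q\|_\infty\le\mu$. Hence $\|x-q\|_\infty\le\kappa\varepsilon+\mu\le\Gamma\varepsilon$.

Now let $\varepsilon$ be arbitrary and $T\ne\emptyset$. Let $q$ be a point of $T$ nearest to $x$ in $\ell_\infty$. For $0<t\le1$, the point $q+t(x-q)$ is $t\varepsilon$-good and has distance $t\cdot\mathrm{dist}_\infty(x,T)$ from $T$. Apply the first case with small $t$. ■

We also need a version with a bound on an objective.

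**Lemma 2.4** *Let $r$ be an integer vector with $\|r\|_1\le R$, where $R\ge1$, and let $\gamma$ be an integer. Put $\Gamma'=3R\Gamma$ and $T_\gamma=\{z\in T(S,B)\mid r\cdot z\ge\gamma\}$. Let $x$ be $\varepsilon$-good with $r\cdot x\ge\gamma-\varepsilon$. If $\Gamma'\varepsilon<1$, then $T_\gamma\ne\emptyset$. Whenever $T_\gamma\ne\emptyset$, we have $\mathrm{dist}_\infty(x,T_\gamma)\le\Gamma'\varepsilon$.*

**Proof:** Under either hypothesis, Lemma 2.3 gives $q\in T=T(S,B)$ with $\|x-q\|_\infty\le\Gamma\varepsilon$. Then
$$\gamma-r\cdot q\le(1+R\Gamma)\varepsilon. \tag{1}$$
The maximum $\gamma^*$ of $r$ over $T$ is an integer. If $\Gamma'\varepsilon<1$, then (1) gives $\gamma^*\ge\gamma$, proving the first claim.

Next we show that $\mathrm{dist}_\infty(p,T_{\gamma^*})\le\gamma^*-r\cdot p$ for every $p\in T$. Both sides scale linearly as $p$ moves towards a nearest point of $T_{\gamma^*}$, so we may assume that the right-hand side is below one. Decompose $p$ into integer points of $T$ in a unit cube. The non-optimal points have total weight at most $\gamma^*-r\cdot p$, and we delete them as before.

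Consequently, if $r\cdot q<\gamma\le\gamma^*$, we reach $T_\gamma$ by moving at most $\gamma-r\cdot q$ from $q$ towards $T_{\gamma^*}$. By (1), the total distance from $x$ is at most $(\Gamma+1+R\Gamma)\varepsilon\le\Gamma'\varepsilon$. ■

## 3 The New Algorithms

The algorithms keep non-negative integer multipliers $y_{(a,b)}$ on a list of rows returned by the oracle. We write $S(y)$ for the support of $y$, and $yA$ for $\sum y_{(a,b)}a$. The invariant between phases is complementary slackness: some point of $P$ is tight for all of $S(y)$.

### 3.1 Optimizing over 0–1 Polytopes

Let $P$ be a 0–1 polytope, and let $c$ be integral with $\|c\|_\infty\le C$, where $C\ge1$. Put
$$c'=2^nc+(1,2,\dots,2^{n-1}).$$
Distinct 0–1 vectors have distinct $c'$-values, and the maximizer $z^*$ of $c'$ over $P$ also maximizes $c$.

Put $Q=4\alpha\Gamma$, and let $K$ be the least power of two with $K\ge2nQ$. Write each entry of $Kc'$ in binary, giving its digits the sign of that entry. This produces *digit vectors* $\beta^1,\dots,\beta^L\in\{0,\pm1\}^n$ with $Kc'=\sum_k2^{L-k}\beta^k$.

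**The Zero-One Algorithm**

```
Initialize y = 0 and r = 0.
For k = 1, ..., L do      [ one phase ]
    Set y ← 2y and r ← 2r + β^k.
    Repeat
        If Sep(r/Q, α/Q) returns a row (a,b),
            add 1 to y_(a,b) and set r ← r − a.
        Else if some (a,b) in S(y) has Qb − a·r ≥ α,
            subtract 1 from y_(a,b) and set r ← r + a.
        Else end the phase.
Return z, where z_j = 1 if 2r_j > Q, and z_j = 0 otherwise.
```

The vector $r$ has two roles. It is a reduced cost, since $yA+r$ is the objective formed by the digits read so far. After scaling by $1/Q$ it is also the current primal point.

**Lemma 3.1** *For any digit vectors, each phase makes at most $H=9nQ^2/\alpha$ unit changes to $y$. At its end, $T(S(y))\ne\emptyset$ and $\mathrm{dist}_\infty(r/Q,T(S(y)))\le1/4$. In particular, $\|r\|_\infty\le5Q/4$.*

**Proof:** When a phase ends, $r/Q$ is $(\alpha/Q)$-good. Since $\Gamma\alpha/Q=1/4$, Lemma 2.3 gives the statements about the end of the phase.

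At the start of a phase, fix an integer point $z\in T(S(y))$. It exists by induction, since $T(\emptyset)=P$. Consider
$$\Psi=\|r-Qz\|_2^2+2Q\sum_{(a,b)}y_{(a,b)}(b-a\cdot z)\ \ge\ 0 .$$
Just after doubling, the sum is zero and $\|r-Qz\|_\infty\le3Q$. So $\Psi\le9nQ^2$.

Raising $y_{(a,b)}$ changes $\Psi$ by $\|a\|_2^2-2(a\cdot r-Qb)$. Lowering it changes $\Psi$ by $\|a\|_2^2-2(Qb-a\cdot r)$. In either case the change is at most $-\alpha$. ■

**Theorem 3.2** *Given a $(\Delta,\kappa)$-oracle for a 0–1 polytope $P$, the Zero-One Algorithm finds a vertex maximizing $c$. It makes $O(n^4\Delta^4\kappa^2(n+\log(C\Delta\kappa)))$ oracle calls, and its other work is polynomial in this bound.*

**Proof:** At termination $Kc'=yA+r$. For any integer point $z\in T(S(y))$,
$$Kc'\cdot(z^*-z)=yA\cdot(z^*-z)+r\cdot(z^*-z)\le0+5nQ/4<K .$$
Since $c'\cdot(z^*-z)$ is a non-negative integer, it is zero, and so $z=z^*$. Thus $T(S(y))=\{z^*\}$, and by Lemma 3.1 the final rounding returns $z^*$.

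There are $L=O(n+\log(C\Delta\kappa))$ phases, and $H=O(n^4\Delta^4\kappa^2)$. The list has at most $LH$ rows, and all numbers have polynomial length. ■

Combining this with Lemma 2.2(iii) gives the following.

**Corollary 3.3** *Let $P\subseteq\mathbb R^n$ be a 0–1 polytope with $n+1$ known affinely independent vertices. Suppose that we have any separation routine returning integral inequalities with coefficients at most $\Delta$ in absolute value. Then we can maximize $c$ over $P$ combinatorially with $O(n^8\Delta^4(n+\log(C\Delta)))$ calls to it.* ■

A graph is *t-perfect* if its stable set polytope is described by $0\le x\le1$, the edge inequalities, and $x(V(D))\le(|D|-1)/2$ for odd cycles $D$. It is *weakly bipartite* [15] if the convex hull of its bipartite edge sets is described by $0\le x\le1$ and $x(E(D))\le|D|-1$ for odd cycles $D$.

**Corollary 3.4** *For non-negative integer weights given in binary, there are combinatorial polynomial-time algorithms for maximum weight stable set in t-perfect graphs and for maximum weight cut in weakly bipartite graphs.*

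**Proof:** Both polytopes contain zero and the unit vectors, and $\Delta=1$. Once the bounds and edge inequalities have been checked, separation asks for an odd cycle of length below one. The lengths are $1-x_u-x_v$ and $1-x_e$, respectively, and are non-negative. This is a shortest path problem in the bipartite double cover. Finally, a maximum weight bipartite edge set extends to a maximum weight cut. ■

### 3.2 The Relaxation Subroutine

Now let $P\subseteq[-M,M]^n$ be box-integer, where $M\ge2$ is an integer. The primal point may have to travel far, so we separate it from $r$. Put
$$R_0=4n\alpha\Gamma,\qquad R=3nR_0,\qquad \Gamma'=3R\Gamma,$$
and let $\theta$ be the largest power of two with $2\Delta R\Gamma\theta<1$.

The operation $\mathrm{Test}(x,\varepsilon)$ looks for an inequality violated at $x$ by at least $\varepsilon$. It tries three sources: the oracle, the reversed rows $(-a,-b)$ with $(a,b)\in S$, and the inequalities of $B$. Whatever it returns is valid for $T(S,B)$. If it returns nothing, then $x$ is $\varepsilon$-good.

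**Subroutine** Relax$(S,B,r,\gamma)$
Applies when $r$ and $\gamma$ are integral and $\|r\|_1\le R$.

```
Initialize x = 0, and let σ be the least power of two with σ ≥ M.
Repeat      [ one round ]
    Set ε = R²σ.
    While Test(x,ε) returns some (a,b), or (a,b) = (−r,−γ) is violated by ε or more, do
        Set x ← x − σa.
        If this round has made more than 4n(Γ'R)² steps, return "empty".
    If Γ'ε ≤ θ, return x.
    Set σ ← σ/2.
```

**Lemma 3.5** *Relax returns "empty" if and only if $T_\gamma=\emptyset$. Otherwise it returns $x$ with $\mathrm{dist}_\infty(x,T_\gamma)\le\theta$. It makes $(2n\Delta\kappa)^{O(1)}\log M$ oracle calls.*

**Proof:** If a point is returned, Lemma 2.4 shows that $T_\gamma$ is non-empty and within distance $\theta$.

Suppose conversely that $T_\gamma\ne\emptyset$. Each round starts with some $q\in T_\gamma$ satisfying $\|x-q\|_\infty\le2\Gamma'R^2\sigma$. In the first round this holds because $\sigma\ge M$. Later it follows from Lemma 2.4 applied to the previous round.

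Every inequality used holds at $q$ and has $\|a\|_2\le R$. So each step lowers $\|x-q\|_2^2$ by at least $2\sigma\varepsilon-\sigma^2R^2=\sigma^2R^2$. The round therefore has at most $4n(\Gamma'R)^2$ steps. In all cases there are $O(\log(Mn\Delta\kappa))$ rounds. ■

We use Relax in three ways.

- With $r=0$ and $\gamma=0$, it decides whether a target is empty.
- Binary search on $\gamma\in[-RM,RM]$ gives a point within $\theta$ of a maximizer of $r$ over a non-empty target.
- It finds an integer point of a non-empty target. For $j=1,\dots,n$, compute the maximum of $x_j$ over the target. This is an integer, and we fix $x_j$ to it in $B$.

### 3.3 Extending to Box-Integer Polytopes

We maximize $g(x)=\sum_jg_j(x_j)$ over the integer points of $P$. Each $g_j$ is integer-valued and concave on $\{-M,\dots,M\}$, and is given by an evaluation oracle. Its slopes $m_j(t)=g_j(t+1)-g_j(t)$ are non-increasing. Let $C\ge2$ bound their absolute values, and set $m_j(-M-1)=+\infty$ and $m_j(M)=-\infty$.

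Besides $y$, we keep a scale $\delta$ and an integer vector $\pi$ such that $\delta\pi_j$ estimates the slope of $g_j$. Define
$$I_j(k)=\{t\in\{-M,\dots,M\}\mid m_j(t)\le\delta(k+1)\text{ and }m_j(t-1)\ge\delta k\}.$$
This is a non-empty interval of integers, and binary search finds its ends. Monotonicity of the slopes gives two facts.

(I1) The upper end of $I_j(k)$ belongs to $I_j(k-1)$, and its lower end belongs to $I_j(k+1)$.

(I2) When $\delta$ is halved, the old $I_j(k)$ is contained in the new $I_j(2k)\cup I_j(2k+1)$.

For (I1), the upper end $u$ has $m_j(u)<\delta k$, and the lower end $l$ has $m_j(l-1)>\delta(k+1)$. For (I2), distinguish whether $m_j(t)\le\delta(2k+1)$ for the new $\delta$.

We put $r=\pi-yA$ and $T=T(S(y),B)$. After the For loop below, the $j$-th side of $B$ is kept equal to the convex hull of $I_j(\pi_j)$.

**The Box-Integer Algorithm**

```
Initialize y = 0, π = (−1,...,−1), and B = [−M,M]^n.
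Let δ be the least power of two with δ ≥ C.
Repeat      [ one phase ]
    For j = 1, ..., n do
        Replace side j of B by I_j(π_j).
        If T is now empty, add 1 to π_j and use the new I_j(π_j) instead.
    While ||r||_1 > R_0 do
        Find x within θ of a maximizer of r over T.
        Let (a,b) be returned by Test(x + θr, 2αθ).
        If it came from Sep, add 1 to y_(a,b).
        If it is a reversed row, subtract 1 from y_(−a,−b).
        If it is the upper bound on x_j, subtract 1 from π_j and update B.
        If it is the lower bound on x_j, add 1 to π_j and update B.
    If δ(R_0 + n) < 1, return an integer point of T.
    Set δ ← δ/2, y ← 2y, π ← 2π.
```

All four updates replace $r$ by $r-a$.

**Lemma 3.6** *Suppose that an iteration of the While loop starts with $T\ne\emptyset$ and $R_0<\|r\|_1\le R$. Then Test returns an inequality, the new target is non-empty, and $\|r\|_2^2$ decreases by at least $\alpha$.*

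**Proof:** Let $p$ maximize $r$ over $T$, with $\|x-p\|_\infty\le\theta$, and put $v=x+\theta r$. The Euclidean projection of $p+\theta r$ onto $T$ is $p$. Therefore
$$\mathrm{dist}_\infty(v,T)\ge\frac{\theta\|r\|_2}{\sqrt n}-\theta\ge\frac{\theta\|r\|_1}{n}-\theta>2\alpha\Gamma\theta .$$
By Lemma 2.3, $v$ is not $2\alpha\theta$-good. So Test returns some $(a,b)$, and
$$2\alpha\theta+(b-a\cdot p)\ \le\ a\cdot(v-p)\ \le\ n\Delta\theta+\theta\,a\cdot r. \tag{2}$$
Since $b-a\cdot p\ge0$ and $n\Delta\le\alpha$, we get $a\cdot r\ge\alpha$. Hence $\|r-a\|_2^2\le\|r\|_2^2-\alpha$.

Inequality (2) also gives $b-a\cdot p\le2\Delta R\theta<1/\Gamma$. If $(a,b)$ came from the oracle, apply Lemma 2.3 at $p$ with this row added to $S(y)$. It shows that the new target is non-empty.

If $(a,b)$ is a bound on $x_j$, apply the same lemma with side $j$ of $B$ shrunk to that end. We obtain a point of $T$ attaining the bound, and by (I1) it lies in the new target.

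If $(a,b)$ is a reversed row, the support of $y$ does not grow, so the new target contains $T$. ■

**Theorem 3.7** *Let $P\subseteq[-M,M]^n$ be box-integer and given by a $(\Delta,\kappa)$-oracle. The Box-Integer Algorithm finds an integer point of $P$ maximizing $g$, in time polynomial in $n$, $\Delta$, $\kappa$, $\log M$, and $\log C$.*

**Proof:**

**The target stays non-empty:** Initially $T=P$. Since $\delta\ge C$, the intervals $I_j(-1)$ and $I_j(0)$ cover $\{-M,\dots,M\}$. Together with (I2), this shows that in every For loop the integers of the old side lie in $I_j(\pi_j)\cup I_j(\pi_j+1)$. The current target has an integer point, so one of the two choices keeps it non-empty. Lemma 3.6 covers the While loop, given the bound on $r$ that we check next.

**The running time is polynomial:** Each While loop starts with $\|r\|_2\le\|r\|_1\le2R_0+n\le3R_0$. By induction using Lemma 3.6, the Euclidean norm decreases, and $\|r\|_1\le R$ holds throughout. The loop has at most $9R_0^2/\alpha$ iterations. Each uses $O(\log(RM))$ calls to Relax, and there are $O(\log(CR_0))$ phases. The entries of $y$ and $\pi$ change only by unit steps and one doubling per phase, so their lengths remain polynomial.

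**The returned point $z$ is optimal:** Extend each $g_j$ by linear interpolation. If $z$ is not optimal, concavity gives better points of $P$ arbitrarily close to $z$. One of them lies in a unit cube with corner $z$. The function $g$ is affine on this cube, so box-integrality gives $d\in\{0,\pm1\}^n$ with $z+d\in P$ and $g(z+d)\ge g(z)+1$.

Since $z_j\in I_j(\pi_j)$, we have $g_j(z_j+d_j)-g_j(z_j)\le\delta(\pi_jd_j+1)$. Since $S(y)$ is tight at $z$, we have $yA\cdot d\le0$. Thus
$$1\le\delta(\pi\cdot d+n)\le\delta(r\cdot d+n)\le\delta(R_0+n)<1,$$
a contradiction. ■

### 3.4 A Fully Combinatorial Version

Assume now that $P$ is a 0–1 polytope and that $kP$ is box-integer for every positive integer $k$. Scaling the oracle for $P$ gives a $(\Delta,\kappa)$-oracle for $kP$.

As in Tardos's method [30], we repeatedly find a row that is tight at every optimum. Between rounds we must remove the part of $c$ that is constant on the current face. This is normally done by linear algebra. The next lemma does it with Relax.

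**Lemma 3.8** *Let $F=T(S)$ be non-empty, and let $W$ be the linear space parallel to its affine hull. In polynomial time we can combinatorially find $J\subseteq\{1,\dots,n\}$ and a basis $\{d^j\mid j\in J\}\subseteq\{0,\pm1\}^n$ of $W$, such that $d^j$ restricted to $J$ is the $j$-th unit vector.*

**Proof:** We keep an integer point $z\in kF$, starting with $k=1$. Let $D$ be the cone of feasible directions of $kF$ at $z$.

Suppose that $D$ contains a vector that vanishes on a prescribed set of coordinates and has a prescribed non-zero sign in coordinate $j$. By box-integrality there is then such a vector $d\in\{0,\pm1\}^n$ with $z+d\in kF$. So Section 3.2 finds one, or shows that none exists.

Put $D_j=\{d\in D\mid d_i=0\text{ for }i<j\}$. For each $j$, test which signs of $d_j$ occur in $D_j$. If exactly one non-zero sign occurs for some $j$, the vector $d$ found has $-d\notin D$. Replace $(z,k)$ by $(2z+d,2k)$ and start again. The smallest face of $F$ containing $z/k$ has grown, so this happens at most $n$ times, and $k\le2^n$.

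Eventually, for each $j$, either both signs occur or neither does. Let $J$ be the set of indices of the first kind. We show by downward induction that each $D_j$ is a linear space, starting from $D_{n+1}=\{0\}$. If $j\notin J$, then $D_j=D_{j+1}$. If $j\in J$ and $d\in D_j$, choose $d'\in D_j$ with $d'_j=-d_j$. Then $d+d'\in D_{j+1}$, and so $-d=d'-(d+d')\in D_j$.

Thus $D=W$, and restriction to $J$ is a bijection from $W$ to $\mathbb R^J$. One more search for each $j\in J$, with zeros prescribed on $J-j$, produces $d^j$. ■

**Theorem 3.9** *Let $P$ be a 0–1 polytope whose positive integer dilates are all box-integer, given by a $(\Delta,\kappa)$-oracle. Any real objective $c$ can be maximized over $P$ in a number of steps polynomial in $n$, $\Delta$, and $\kappa$, using only additions, subtractions, comparisons, and oracle calls.*

**Proof:** We keep a set $S_0$ of rows such that $F=T(S_0)$ contains every optimal point. Initially $S_0=\emptyset$. Each round works as follows.

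**Reducing the objective:** Apply Lemma 3.8 to $F$. Put $\bar c_j=c\cdot d^j$ for $j\in J$, and $\bar c_j=0$ otherwise. Then $c$ and $\bar c$ agree on $W$. If $\bar c=0$, return any integer point of $F$. Otherwise generate the first $L$ signed binary digits of $\bar c/\|\bar c\|_\infty$ by doubling, comparing, and subtracting, with $L$ chosen below. They approximate $w=2^L\bar c/\|\bar c\|_\infty$ to within one in each coordinate.

**Running on the face:** Run the phases of the Zero-One Algorithm on these digits, with one change. The rows of $S_0$ are always eligible for the lowering step, and their multipliers may become negative. These rows have zero slack on $F$, so the proof of Lemma 3.1 applies with $S_0\cup S(y)$ in place of $S(y)$. We get $w=yA+r'$ with $\|r'\|_\infty\le2Q$, and there is an integer point $z\in F$ tight for $S(y)$.

**Large multipliers identify tight rows:** For every optimal vertex $z^*$,
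$$0\le w\cdot(z^*-z)\le2nQ-\sum_{(a,b)\notin S_0}y_{(a,b)}(b-a\cdot z^*).$$
Slacks are non-negative integers. So each row with multiplier above $2nQ$ is tight at $z^*$, and we add all such rows to $S_0$.

**The dimension of $F$ drops:** Choose $j$ with $|\bar c_j|=\|\bar c\|_\infty$, so that $|w\cdot d^j|=2^L$. Rows that are tight on the old $F$ are orthogonal to $d^j$. At most $LH$ other rows are in the support. If none of those had a multiplier above $2nQ$, then
$$2^L\le2nQ(n\Delta LH+1).$$
We choose $L=O(\log(2n\Delta\kappa))$ so that this fails. Hence the new $F$ is a proper face of the old one, and there are at most $n+1$ rounds. ■

**Corollary 3.10** *Consider a feasible $0,\pm1$ system satisfying (U), with integral right-hand sides and integral bounds of absolute value at most $M$. This includes the instances of Schrijver's framework with such data. Suppose that we can find a most violated inequality.*

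*(i) Any objective $g$ as in Section 3.3, and in particular any integral linear objective, can be maximized over the integer solutions combinatorially, in time polynomial in $n$, $\log M$, and $\log C$.*

*(ii) If the bounds are $0\le x\le1$, then linear optimization has a strongly polynomial, fully combinatorial algorithm.*

**Proof:** Multiplying all right-hand sides by a positive integer preserves (U). So Lemma 2.1 shows that every integer dilate is box-integer. Lemma 2.2(ii) gives a $(1,n^2)$-oracle. Apply Theorems 3.7 and 3.9. ■

For a bisubmodular polyhedron, the required oracle is exactly BSFM, which [24] solves fully combinatorially.

## 4 The Subtour Elimination LP

For a graph $G=(V,E)$ with at least three vertices, let $\partial U$ be the set of edges leaving $U\subseteq V$, and define
$$\mathrm{SEP}(G)=\{x\in\mathbb R^E_+\mid x(\partial\{v\})=2\text{ for }v\in V,\ \ x(\partial U)\ge2\text{ for }\emptyset\ne U\subsetneq V\}.$$
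This system has small coefficients and easy separation, but it is not integral. We show that it can represent arbitrary linear equations over the unit cube.

Results of this kind are known for transportation polytopes [6] and several other LP relaxations [27], and our first step follows that work. The ladder in the second step is the exclusive-or gadget of Garey, Johnson, and Tarjan [11]; see [12] for such reductions in general. We check that it also works for fractional solutions.

**Theorem 4.1** *Let $Z=\{x\in[0,1]^n\mid Ax=b\}$ with $A$ and $b$ integral. Let $N$ be $n+1$ plus the total bit length of their non-zero entries. In nearly linear time we can construct a simple graph $G$ with $O(N\log N)$ vertices and maximum degree at most four, together with $n$ of its edges, such that restriction to these edges is an affine bijection from $\mathrm{SEP}(G)$ to $Z$.*

**Proof:**

**Reduction to short equations:** We use non-negative variables, and equations saying that a sum of at most three variables, with repetition allowed, equals one. Give each variable $\xi$ a complement $\bar\xi$ through a *defining equation* $\xi+\bar\xi=1$. Then $\xi+\eta+\bar\zeta=1$ expresses $\zeta=\xi+\eta$. So we can express addition, halving, equality, and the constants zero and one, provided that all values stay in $[0,1]$.

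Put $x_0=1$ and $h=\lceil\log_2(n+1)\rceil$, and form each $x_j/2^h$ by halving. Rewrite each non-trivial equation of $Ax=b$ as an equality between non-negative combinations of $x_0,\dots,x_n$. Let $L$ be the largest bit length of its coefficients.

For each side, let $u_k\le1$ be the sum of those $x_j/2^h$ whose coefficient has bit $k$ equal to one. Put $v_0=0$ and $v_{k+1}=v_k/2+u_k/2$. Then $v_L$ is that side divided by $2^{L+h}$, and we equate the two values of $v_L$.

This takes $O(N\log N)$ equations. Each $x\in Z$ extends uniquely and affinely to a solution, and there are no other solutions. Finally, list each defining equation twice.

**The graph:** For equation $i$, create vertices $s_i$ and $t_i$. Join them by one path, called a *track*, for each occurrence of a variable in the equation. Cyclically join $t_i$ to $s_{i+1}$ by a *connector* path with one interior vertex. Call the vertices of the connectors *terminals*.

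The two tracks in the first copy of a defining equation are the *home tracks* of $\xi$ and $\bar\xi$. Link every other track to the home track of the complementary variable by a *ladder*. A ladder inserts four consecutive new vertices $p_1,\dots,p_4$ in one track and $q_1,\dots,q_4$ in the other. It joins $p_k$ to $q_k$ through a new vertex $o_k$ of degree two.

Every track meets a ladder, so the graph is simple. Its degrees are at most four. The distinguished edges are the first edges of the home tracks of $x_1,\dots,x_n$.

**Every point of $\mathrm{SEP}(G)$ gives a solution:** The constraint for the two ends of an edge shows that its value is at most one. So both edges at a vertex of degree two have value one.

The values along a track $\tau$ therefore alternate between some $\lambda_\tau$ and $1-\lambda_\tau$, starting and ending with $\lambda_\tau$. The degree constraint at $s_i$ says that the values $\lambda_\tau$ of equation $i$ sum to one.

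For a ladder between $\tau$ and $\tau'$, take $U=\{p_k,o_k,q_k,p_{k+1},o_{k+1},q_{k+1}\}$. The choice $k=1$ gives $2\lambda_\tau+2\lambda_{\tau'}\ge2$. The choice $k=2$ gives $2(1-\lambda_\tau)+2(1-\lambda_{\tau'})\ge2$. Hence $\lambda_\tau+\lambda_{\tau'}=1$, and all occurrences of a variable have the same value. These values solve the equations and determine the point.

**Every solution gives a point of $\mathrm{SEP}(G)$:** Assign the edge values just described, and call the resulting vector $\hat x$. The degree constraints hold. Let $W_\tau$ be the path that follows $\tau$ but traverses each of its ladders as
$$p_1\,o_1\,q_1\,q_2\,o_2\,p_2\,p_3\,o_3\,q_3\,q_4\,o_4\,p_4,$$
where the $p_k$ denote the vertices on $\tau$. Then $\hat x$ is the incidence vector of the connectors plus $\sum_\tau\lambda_\tau\chi^{W_\tau}$.

Suppose that $U$ separates two terminals. In each equation choose one path $W_\tau$ with probability $\lambda_\tau$. Together with the connectors, these paths form a closed walk through all terminals, which crosses $\partial U$ at least twice. Taking expectations gives $\hat x(\partial U)\ge2$.

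Otherwise, after complementing $U$ if necessary, it contains no terminal. It then contains a vertex of a ladder between two tracks $\tau$ and $\tau'$. Both $W_\tau$ and $W_{\tau'}$ visit this vertex and have their ends outside $U$. So $\hat x(\partial U)\ge2\lambda_\tau+2\lambda_{\tau'}=2$. ■

An objective on $Z$ transfers to the distinguished edges. A combinatorial algorithm for the subtour elimination LP would therefore be one for every rational LP over the unit cube.

The difficulty is already present for metric instances. Give the edges of $G$ length one and all other pairs length two. Then the subtour bound equals $|V|$ if and only if $Z\ne\emptyset$.

## 5 Conclusions and Open Questions

For the polytopes studied here, a combinatorial separation algorithm yields a combinatorial optimization algorithm. The reason is Lemma 2.3: integer slacks force nearly tight rows to share a nearby face. This handles optimization in Schrijver's framework, given the oracle. Theorem 4.1 shows that the other target proposed in [24] contains general linear programming.

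Several questions remain. We assume a separation oracle for Schrijver's framework and do not construct one. It would be useful to know which presentations of the underlying set family allow separation from function values alone.

We produce integral primal solutions, but only scaled dual information. Can integral optimal dual solutions be found just as simply when the system is totally dual integral?

Theorem 3.9 needs both 0–1 variables and box-integral dilates. We do not know whether Corollary 3.3 has a strongly polynomial version free of linear algebra, or which extra oracles would remove $\log M$ from Theorem 3.7.

Finally, our steps have unit size and our bounds are generous. Longer steps might give competitive algorithms for particular polytopes.
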